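# Privacy at an Additive Cost for Bandits in an Arbitrarily Changing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what differential privacy costs a bandit learner whose environment changes. There are $K$ arms and $T$ rounds, the losses are arbitrary, and the learner competes with an arm sequence made of $L$ constant pieces, where $L$ is unknown. We give an efficient algorithm, HidEx, that is $\epsilon$-jointly differentially private and has regret $\tilde O(\sqrt{KLT}+KL/\epsilon)$ for all $L$ at once. It therefore attains the non-private rate once $T\ge KL/\epsilon^2$, and this threshold is optimal up to logarithms. Under central differential privacy no such result is possible: for $L\ge2$ the minimax regret is $\tilde\Theta(\min\{T,\sqrt{KLT/\epsilon}\})$, which HidEx also attains. The two notions differ only in whether the observer sees the arm shown to the protected user.

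## 1 Introduction

A recommender system learns from sensitive feedback, and the preferences behind that feedback change. Gajane (2023) studied these two difficulties together, using randomized response and a sliding window tuned to the number of changes. That work asks for a near-optimal private algorithm that does not need this number, and for guarantees under a variation budget.

Local privacy multiplies regret by $1/\epsilon$ even when nothing changes. The usual remedy is a trusted curator, which in a stationary environment reduces the cost of privacy to a lower-order term (Sajed and Sheffet 2019; Azize and Basu 2022). We ask whether this remedy still works in a changing environment.

The answer depends on what is kept secret. A learner can notice a change only by revisiting arms that used to be bad. If these visits are public, about $1/\epsilon$ of them are needed before it may react. If each visit is known only to the user concerned, the rarity of the visits itself protects that user.

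The table gives the minimax regret up to logarithms, for $L\ge2$, $\epsilon\le1$ and $T\ge KL/\epsilon^2$.

| Privacy notion | Stationary stochastic | Changing environment |
|---|---|---|
| Local | $\sqrt{KT}/\epsilon$ | $\sqrt{KLT}/\epsilon$ |
| Central | $\sqrt{KT}$ | $\sqrt{KLT/\epsilon}$ (this article) |
| Joint | $\sqrt{KT}$ | $\sqrt{KLT}$ (this article) |

**Main Contributions**

1. We construct a jointly private algorithm with optimal switching regret and an additive privacy cost. It handles arbitrary oblivious losses and does not know the number of switches (Theorem 1).
2. The same algorithm adapts to an unknown variation budget (Corollary 1).
3. We determine the minimax switching regret under central privacy, up to logarithms. A single change already forces a factor $1/\sqrt\epsilon$ (Theorems 1 and 2).
4. We show that the horizon at which joint privacy becomes free cannot be shortened by more than logarithmic factors (Theorem 3).

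**Related Work**

Without privacy, EXP3.S has regret $\tilde O(\sqrt{KLT})$ when $L$ is known (Auer et al. 2002). Auer, Gajane and Ortner (2019) and Wei and Luo (2021) removed that requirement for piecewise-stationary losses. Zhang (2026) removed it for oblivious adversarial losses. This is impossible against adaptive adversaries (Marinov and Zimmert 2021). Our outer structure comes from Zhang: a slow main learner, randomized subroutines on dyadic intervals, and a learning rate that doubles when the subroutines have gained enough.

For private adversarial bandits, the best published bound we know of is $O(\sqrt{KT/\epsilon})$ against a fixed arm (Asi, Raman and Talwar 2025; see also [BB]). Saha, Raman and Asi (2025) study private tracking with full information.

Joint privacy is due to Kearns et al. (2014) and is the standard notion for contextual bandits (Shariff and Sheffet 2018). The closest work is [PJ], which separates joint from central privacy for regret against a fixed arm. There the difference vanishes from the leading term at long horizons. Our Theorem 3 extends a bound of their type to several segments.

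We also use tree counters (Dwork et al. 2010; Chan, Shi and Song 2011), padded so that the noise has the same law at all times (Agarwal and Singh 2017). Our privacy argument is a form of amplification by subsampling (Kasiviswanathan et al. 2011).

## 2 Private Bandits in a Changing Environment

Let $K,T\ge2$. User $t$ has a loss vector $\ell_t\in[0,1]^K$, and all these vectors are fixed before play starts. In round $t$ the learner picks an arm $A_t$ and observes $\ell_t(A_t)$. For an arm sequence $u\in[K]^T$, define
$$L(u)=1+|\{t<T:u_t\ne u_{t+1}\}|,\qquad \operatorname{Regret}(u)=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big).$$

**Definition 1.** An algorithm is *$\kappa$-centrally private* if changing one vector $\ell_t$ changes the probability of every event concerning $(A_1,\dots,A_T)$ by a factor of at most $e^\kappa$.

**Definition 2.** An algorithm is *$\epsilon$-jointly private* if, for every $t$, changing $\ell_t$ changes the probability of every event concerning $(A_s)_{s\ne t}$ by a factor of at most $e^\epsilon$.

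Joint privacy thus protects each user against a coalition of all the others. Although $A_t$ is chosen before $\ell_t$ is seen, the definitions differ, because $A_t$ tells an observer which coordinate of $\ell_t$ was read.

## 3 The Proposed Algorithm

Fix $0<\epsilon\le\kappa\le1$. We assume $K/\epsilon\le T$, since otherwise playing a fixed arm satisfies Theorem 1. Put
$$h=\lceil\log_2T\rceil,\qquad \lambda=100h,\qquad D=K/\kappa,\qquad \bar\eta=\frac{\epsilon}{8\lambda^6K}.$$
The *rates* are $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$, ending with the first one that is at most $\lambda^{-5}(DT)^{-1/2}$. There are at most $h+1$ rates. Write $F(y)=\log\sum_e\exp y(e)$, so that $\nabla F$ is the softmax map. A *dyadic interval* is a set of rounds $((m-1)2^i,m2^i]$.

**Counters.** A counter receives vectors $x_1,x_2,\dots$, with partial sums $X_t=\sum_{s<t}x_s$. It draws vectors $\xi_{i,m}$, for $0\le i\le h$ and $m\ge0$, with independent Laplace coordinates of scale $\lambda^{-2}$. For odd $m$ it releases $\xi_{i,m}$ plus the sum of the inputs in $((m-1)2^i,m2^i]$. For even $m$ it releases $\xi_{i,m}$ alone. By the binary expansion of $t-1$, these releases determine
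$$X_t+Z_t,\qquad\text{where}\quad Z_t=\sum_{i=0}^h\xi_{i,\lfloor(t-1)/2^i\rfloor}.\tag{1}$$
All the vectors $Z_t$ have the same law.

**Learners.** A learner has a rate $\eta$, a floor $\gamma$ and a set of experts. There are two kinds.

- A *main learner* has the arms as experts, and $\gamma=\lambda^6\eta/\kappa$.
- A *probe* $(\eta,I)$ runs on a dyadic interval $I$ with $1/\eta\le|I|\le n_\eta:=1/(8\lambda^6\eta^2D)$. Its experts are the arms and an expert $0$, which follows the main learner. Its floor is $\gamma=\lambda^6\eta^2|I|/\kappa$.

In both cases,
$$\max\{\lambda^6\eta/\kappa,\ 1/(8T)\}\le\gamma\le1/(8K).\tag{2}$$
Each learner keeps offsets $o(e)$, initially $\log\gamma$ for arms and $0$ for expert $0$. It sends the same inputs to two independent counters: a *play counter* with noise $Z_t$ and a *guide counter* with noise $Z'_t$. Its inputs before launch are zero.

There are $\lambda^2$ *lanes*. One is reserved for the main learner, and one for each pair of a probe rate and a probe length. The rest stay empty. Each lane holds at most one learner at a time.

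**Algorithm 1: Hidden Exploration (HidEx)**

Run in stages, each with a rate $\theta$, starting from the smallest rate. At the first round $s$ of a stage, create a main learner of rate $\theta$ and set the credit to zero. Independently *mark* each probe $(\eta,I)$ having $\eta>\theta$ and $I\subseteq[s,T]$, with probability $\theta/\eta$. A marked probe is launched when $I$ begins. In round $t$:

1. Each running learner computes $y'=o-X_t-Z'_t$ and raises every offset $o(e)$ by $(F(y')+\log\gamma-y'(e))_+$. A probe then deletes every arm with $o(a)>\log\gamma+2\lambda^2$.
2. Each learner sets $w_t=\nabla F(o-X_t-Z_t)$ and $w'_t=\nabla F(o-X_t-Z'_t)$. It sets $\bar w_t=2w_t-w'_t$ if this vector is nonnegative, and $\bar w_t=w'_t$ otherwise. Let $P_t$ be the main learner's vector $(w'_t+\bar w_t)/2$.
3. Draw a lane uniformly. If it is empty, play $A_t\sim P_t$. Otherwise its learner tosses a fair coin and draws an expert $e$, from $w'_t$ on heads and from $\bar w_t$ on tails. Play $e$ if it is an arm, and play $A_t\sim P_t$ if $e=0$.
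4. On heads, that learner *records* $x_t(e)=\eta\,\ell_t(A_t)/q_t(e)$, where $q_t(e)=w'_t(e)/(2\lambda^2)$. All other inputs of all learners are zero in this round.
5. Each probe computes $y'=o-X_{t+1}-Z'_{t+1}$. If $F(y')\ge y'(0)+2$, it *succeeds*, adds $1/\eta$ to the credit and stops. It also stops when $I$ ends.
6. If the credit is at least $\lambda^{11}\theta DT$, discard all learners and marks, and begin a stage of rate $2\theta$.

A stage of rate $\bar\eta$ has no probes, so it lasts until round $T$.

**Theorem 1.** *HidEx is both $\epsilon$-jointly private and $\kappa$-centrally private. For a universal constant $C$, every loss sequence and every $u\in[K]^T$,*
$$\operatorname{Regret}(u)\le C\log^9(T)\left(\sqrt{\frac{K\,L(u)\,T}{\kappa}}+\frac{K\,L(u)}{\epsilon}\right).$$

Taking $\kappa=1$ gives the joint bound $\tilde O(\sqrt{KLT}+KL/\epsilon)$. Taking $\kappa=\epsilon$ gives the central bound $\tilde O(\sqrt{KLT/\epsilon})$, because the second term dominates only when both terms exceed $T$.

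**Corollary 1.** *Let the loss vectors be independent with means $\mu_t$. Suppose that a sequence of best arms has $L$ pieces, and let $V=\sum_t\|\mu_{t+1}-\mu_t\|_\infty$. With $\kappa=1$, and without knowing $L$ or $V$, HidEx has dynamic regret*
$$\tilde O\left(\min\left\{\sqrt{KLT}+\frac{KL}{\epsilon},\ \ \sqrt{KT}+(KV)^{1/3}T^{2/3}+\sqrt{\frac{KVT}{\epsilon}}+\frac K\epsilon\right\}\right).$$

*Proof.* For the first bound, average Theorem 1 over the losses. For the second, split time into $m$ nearly equal blocks and let $u$ use the initial best arm of each block. This loses $O(VT/m)$ against the best arms. Take $m=\max\{1,\lceil\min\{(V^2T/K)^{1/3},\sqrt{\epsilon VT/K}\}\rceil\}$. ∎

The term $(KV)^{1/3}T^{2/3}$ is the non-private minimax rate (Besbes, Gur and Zeevi 2014).

## 4 Hidden Exploration to Preserve Privacy

**Proof of the privacy claims in Theorem 1.** Step 1 increases the total guide weight by a factor of at most $1+(K+1)\gamma\le2$. So, whatever the noise, every remaining expert satisfies
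$$w'_t(e)\ge\gamma/2,\qquad q_t(e)\ge\gamma/(4\lambda^2).\tag{3}$$

Fix a user $t$, and let $\omega$ denote all the draws of step 3 in round $t$. Let the transcript $\mathcal T$ consist of all marks, all counter releases, and the step 3 draws of every other round. Offsets, sampling distributions and stopping decisions are functions of earlier marks and releases.

Write the joint density of $(\mathcal T,\omega)$ as a product in chronological order. The only factors involving $\ell_t$ are the Laplace densities of releases whose intervals contain $t$. The density therefore equals
$$g(\mathcal T)\,p(\omega)\,\Lambda(\mathcal T,\omega,\ell_t).$$
Here $g$ does not depend on $\ell_t$, and $p$ is the law of $\omega$ given the earlier transcript. The factor $\Lambda$ is the ratio of those Laplace densities to their values under a zero input in round $t$.

If nothing is recorded, then $\Lambda=1$. A given learner records at a given expert $e$ with probability $q_t(e)$. In that case at most $2(h+1)$ released coordinates move, each by at most $\eta/q_t(e)$. By (2) and (3),
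$$|\log\Lambda|\le\lambda^3\eta/q_t(e)\le4\kappa/\lambda\le\kappa/2 .$$
Changing $\ell_t$ thus changes the density of $(\mathcal T,\omega)$ by a factor of at most $e^\kappa$. This proves central privacy.

For joint privacy we sum over $\omega$. The probability of a record cancels its importance weight. Since $|e^z-1|\le2|z|$ for $|z|\le1$,
$$\Big|\sum_\omega p(\omega)\Lambda-1\Big|\le\sum_{\text{learners}}\sum_e q_t(e)\,\frac{2\lambda^3\eta}{q_t(e)}\le4\lambda^5K\bar\eta\le\frac\epsilon4 .$$
The density of $\mathcal T$ therefore changes by a factor of at most $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$. The actions $(A_s)_{s\ne t}$ are part of $\mathcal T$. ∎

The next theorem shows that hiding the user's own arm is necessary. Below, $c>0$ is a universal constant.

**Theorem 2.** *Let $\kappa\le1$ and $2\le L\le T$. For every $\kappa$-centrally private algorithm there are losses with at most $L$ constant pieces on which its regret against the best arms is at least*
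$$c\min\{T,\sqrt{KLT/\kappa}\}.$$
*Moreover, if its regret on every constant loss sequence is at most $R$, where $0<R\le T/16$, then a single change can force regret $c\min\{T,KT/(\kappa R)\}$.*

For long horizons, a centrally private algorithm that is optimal in stationary environments thus suffers $\tilde\Omega(\sqrt{KT}/\kappa)$ under one change. This is as much as local privacy costs.

**Theorem 3.** *Let $\epsilon\le1$ and $T\ge KL$. For every $\epsilon$-jointly private algorithm there is a stochastic environment with at most $L$ stationary pieces in which its regret is at least*
$$c\sqrt{KLT}\cdot\max\left\{1,\ \min\Big\{\frac{T}{KL},\frac{KL}{\epsilon^2T}\Big\}^{1/6}\right\}.$$

So the non-private rate is out of reach when $KL\ll T\ll KL/\epsilon^2$.

**Randomized Response**

The local row of the table follows from known results. Randomized response, as used by Gajane (2023), multiplies expected loss differences by $(e^\epsilon-1)/(e^\epsilon+1)$ and keeps the losses oblivious. Running Zhang's algorithm on the responses gives $\tilde O(\sqrt{KLT}/\epsilon)$. Concatenating $L$ stationary lower bounds (Richard 2026, Theorem 1 with one context) shows that this is optimal.

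## 5 Elements of Mathematical Analysis

The regret proof in Appendix A deals with three obstacles.

*Counter noise persists.* A noise variable may bias play for a large part of the horizon, so bounding its effect round by round is too costly. The effect cancels in expectation if the noise is independent of the loss estimates, but bandit estimates normally depend on how the learner played. The two counters remove this dependence. The guide counter decides what is recorded. The unrecorded draws then correct the overall distribution to $w_t$, whose noise never enters that learner's estimates.

*The right rate is unknown.* A probe starts with little weight on the arms, so it is cheap when it fails, while a success gains order $1/\eta$ over the main learner. If the main learner is too slow, there are many intervals on which a probe would succeed, and the stage ends. The gains from these successes pay for the faster exploration of the next stage.

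*The end of a stage depends on the noise.* This could undo the cancellation for the main learner. It does not, because only $h+1$ of its play noise vectors are in use when the stage ends.

## 6 Concluding Remarks

At long horizons in a changing environment, local, central and joint privacy multiply the minimax regret by $1/\epsilon$, $1/\sqrt\epsilon$ and $1$ respectively, up to logarithms. None of these rates requires knowing the number of changes.

Several questions are not settled here:

1. Reducing the logarithmic factors, which we have not optimized.
2. Closing the gap between Theorems 1 and 3 when $T\ll KL/\epsilon^2$.
3. Obtaining the same bound with high probability.
4. Extending the result to contextual bandits with large policy classes.

## Appendix A: Proof of the Regret Bound in Theorem 1

Fix the losses and $u$, and write $L=L(u)$. Give each stage fresh randomness, and realize the draws of step 3 with independent uniform variables.

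### A.1 Preliminaries

At most $T^{20}$ Laplace variables can be used. Each exceeds $1/\lambda$ in absolute value with probability $e^{-\lambda}\le T^{-100}$. Conditioning each of them to lie in $[-1/\lambda,1/\lambda]$ therefore changes the expected regret by at most $1$. We analyze this conditioned process. Its noise variables are still independent, identically distributed and symmetric, and
$$\|Z_t\|_\infty,\ \|Z'_t\|_\infty\le1/8 .$$

Consequently $w'_t/2\le w_t\le2w'_t$. A learner whose lane is chosen thus draws its expert from exactly $w_t$, and $P_t$ is the main learner's $w_t$.

Every running probe has $F(y')<y'(0)+2$ in step 1. This follows from (2) in its first round and from step 5 afterwards. Since $\log\gamma<-2$, its offset $o(0)$ stays zero.

Put $\ell_t(0)=\langle P_t,\ell_t\rangle$. Let $\mathbb E_t$ denote expectation given all noise variables, all marks and all earlier rounds. For each running learner and each of its remaining experts,
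$$\mathbb E_t\,x_t(e)=\eta\,\ell_t(e),\qquad \tfrac12\mathbb E_t\langle w_t,x_t^2\rangle\le\frac{\eta^2}2\sum_e\frac{w_t(e)}{q_t(e)}\le4\lambda^2\eta^2K.\tag{4}$$
Also,
$$\mathbb E_t\,\ell_t(A_t)=\ell_t(0)+\lambda^{-2}\sum_{\text{running probes}}\big(\langle w_t,\ell_t\rangle-\ell_t(0)\big).\tag{5}$$

### A.2 A potential inequality

Consider a learner that runs in rounds $s,\dots,\tau$. Let $y_t^-$ and $y_t$ be the vector $o-X_t$ before and after step 1, so that $y_{t+1}^-=y_t-x_t$. Let $\rho_t(a)$ be the raise of arm $a$, and let $\rho_t$ be the sum of the raises of the arms that survive round $t$. For every surviving arm, step 1 gives
$$y_t(a)\ge F(y_t^-)+\log\gamma-\tfrac14,\tag{6}$$
$$y_t(a)\le F(y_t^-)+\log\gamma+\tfrac14\quad\text{if }\rho_t(a)>0.\tag{7}$$
Define $\Delta_t=F(y_{t+1}^--Z_{t+1})-F(y_{t+1}^--Z_t)$, and note that $|\Delta_t|\le1/4$.

**Lemma 1.**
$$\sum_{t=s}^\tau\langle w_t,x_t\rangle\le F(y_s^--Z_s)-F(y_{\tau+1}^--Z_{\tau+1})+\sum_{t=s}^\tau\Big(2\gamma\rho_t+\tfrac12\langle w_t,x_t^2\rangle+\Delta_t\Big).$$

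*Proof.* Let $W=\exp F(y_t^--Z_t)$. By (7), a raised surviving arm has weight $e^{y_t(a)-Z_t(a)}\le e^{1/2}\gamma W\le2\gamma W$. Its raise added at most $2\gamma W\rho_t(a)$ to the total weight. Deletions only reduce that total, so
$$F(y_t-Z_t)\le F(y_t^--Z_t)+2\gamma\rho_t.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$F(y_{t+1}^--Z_t)\le F(y_t-Z_t)-\langle w_t,x_t\rangle+\tfrac12\langle w_t,x_t^2\rangle.$$
Add the two inequalities, insert $\Delta_t$ and sum over $t$. ∎

### A.3 The main learner

The records of a main learner depend only on its guide noise and on the uniform variables of step 3. We may therefore continue it hypothetically until round $T$, even if its stage ends earlier. The continued sequence $(y_t^-)$ is independent of its play noise. The continued sequence $(P_t)$ is independent of the marks.

**Lemma 2.** *Given the history before a stage $[s,\tau]$ of rate $\theta$,*
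$$\mathbb E\sum_{t=s}^\tau\big(\ell_t(0)-\ell_t(u_t)\big)\le\lambda L/\theta+3\lambda^6\theta DT.$$

*Proof.* We bound the terms of Lemma 1 in turn.

*Noise.* Condition on all the randomness of the stage except the main learner's play noise. This fixes every $y_t^-$. As $Z_t$ and $Z_{t+1}$ have the same law, $\mathbb E\Delta_t=0$ for $s\le t\le T$. Hence
$$\mathbb E\sum_{t=s}^\tau\Delta_t=-\mathbb E\sum_{t=\tau+1}^T\Delta_t.$$
The event $\{\tau=r\}$ is determined by the vectors $\xi_{i,m}$ that occur in $Z_s,\dots,Z_r$. Condition on these as well, on that event.

For $t>r$, formula (1) expresses $Z_t$ as a sum of $h+1$ terms: those terms of $Z_r$ that are still in use, and independent fresh ones. So $Z_t$ and $Z_{t+1}$ have the same conditional law unless a term of $Z_r$ goes out of use at time $t+1$. This happens at most $h+1$ times. Therefore
$$\mathbb E\sum_{t=s}^\tau\Delta_t\le(h+1)/4.$$

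*Raises.* By (7) and $K\gamma\le1/8$, a raise never increases the largest coordinate of $o-X$. That coordinate starts at $\log\gamma$. The total raise of arm $a$ is thus at most $X_{\tau+1}(a)$, and (4) gives $\mathbb E\sum_t\rho_t\le\theta KT$.

*End points.* Suppose $u_t=a$ throughout $[t_1,t_2]$. Offsets never decrease, so (6) gives
$$F(y_{t_2+1}^-)\ge y_{t_2+1}^-(a)\ge F(y_{t_1}^-)+\log\gamma-\tfrac14-\sum_{t=t_1}^{t_2}x_t(a).$$
Summing over at most $L$ pieces and using $\gamma\ge1/(8T)$,
$$F(y_s^--Z_s)-F(y_{\tau+1}^--Z_{\tau+1})\le\sum_{t=s}^\tau x_t(u_t)+L(h+3)+\tfrac14 .$$

Now take expectations in Lemma 1, apply (4) and divide by $\theta$. The expected regret is at most $\lambda L/\theta+2\gamma KT+4\lambda^2\theta KT$. Finally, $\gamma K=\lambda^6\theta D$. ∎

### A.4 The probes

**Lemma 3.** *Given that a probe $(\eta,I)$ is launched, and summing over the rounds in which it runs,*
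$$\mathbb E\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(0)\big)\le5\lambda^8\eta D|I|-\mathbb P(\text{success})/\eta.$$

*Proof.* The probe's play noise affects only unrecorded actions, which the algorithm never uses. It is therefore independent of the launch, of $(y_t^-)$ and of the probe's last round $\tau$. It follows that $\mathbb E\sum_t\Delta_t=0$ and $\mathbb EZ_s(0)=\mathbb EZ_{\tau+1}(0)=0$.

The initial offsets give
$$F(y_s^--Z_s)\le-Z_s(0)+2K\gamma.$$
Replacing $Z'$ by $Z$ changes the margin in step 5 by at most $1/2$, so
$$F(y_{\tau+1}^--Z_{\tau+1})\ge-X_{\tau+1}(0)-Z_{\tau+1}(0)+\mathbf 1\{\text{success}\}.$$
The deletion rule gives $\sum_t\rho_t\le2\lambda^2K$. By Lemma 1 and (4), $\eta$ times the expectation in the statement is at most
$$2K\gamma+4\lambda^2K\gamma+4\lambda^2\eta^2K|I|-\mathbb P(\text{success}).$$
Substitute $K\gamma=\lambda^6\eta^2D|I|$. ∎

The *excess* of arm $a$ on an interval is the sum of $\ell_t(0)-\ell_t(a)$ over that interval. Call a probe $(\eta,I)$ *good* if some arm has excess at least $\lambda/\eta$ on $I$ and at least $-\lambda^2/\eta$ on every prefix of $I$.

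**Lemma 4.** *With probability at least $1-T^{-10}$, every good probe launched in a given stage succeeds, unless the stage ends before its interval does.*

*Proof.* Fix a probe and an expert $e$. Consider the martingale with increments $x_t(e)-\eta\ell_t(e)$, taken while the probe runs and $e$ is present. By (2) and (3), its increments are at most $b=4\lambda^{-4}$ in absolute value. Its total conditional variance is at most $4\lambda^2\eta^2|I|/\gamma\le b$.

By Freedman's inequality, it leaves $[-1,1]$ with probability at most $2e^{-3/(8b)}\le2T^{-100}$. Take a union bound over all probes and experts, and suppose that none of these martingales leaves $[-1,1]$.

Let arm $a$ witness that a probe is good. Whenever $a$ is raised we have $F(y')<y'(0)+2$, so its new offset satisfies
$$o(a)\le\log\gamma+X_t(a)-X_t(0)+2+\tfrac14\le\log\gamma+\lambda^2+5.$$
Thus $a$ is never deleted. If the probe reaches its final test, then
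$$F(y')-y'(0)\ge y'(a)-y'(0)\ge\log\gamma+\lambda-2-\tfrac14\ge2,$$
and it succeeds. ∎

### A.5 Stages whose rate is too small

**Lemma 5.** *Let $\theta<\eta$ be rates. Given the history before a stage $[s,\tau]$ of rate $\theta$,*
$$\mathbb E\sum_{t=s}^\tau\big(\ell_t(0)-\ell_t(u_t)\big)=O\big(\lambda^2L/\eta+\lambda^{13}\eta DT\big).$$

*Proof.* Use the continued main learner. Put $G=\lambda^2/\eta$, and note that $n_\eta\ge1/\eta\ge1$. Scan $[s,T]$ from left to right, and close the current block at the first round $t$ at which one of the following holds:

- (i) arm $u_t$ has excess at least $G$ on a subinterval of the block that ends at $t$;
- (ii) $t=T$ or $u_{t+1}\ne u_t$;
- (iii) the block has length $\lfloor n_\eta\rfloor$.

The sequence $u$ is constant on each block, and its excess on any prefix of a block is at most $G+1$. At most $L$ blocks satisfy (ii). At most $2T/n_\eta=16\lambda^6\eta^2DT$ blocks satisfy (iii).

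We claim that each block satisfying (i) contains a good probe of rate $\eta$. Take the shortest subinterval witnessing (i). All its prefixes have nonnegative excess, since otherwise it could be shortened. All its proper prefixes have excess below $G$, since the block did not close earlier. Hence all its subintervals have excess at least $-G$.

This witnessing interval is a disjoint union of at most $2h$ dyadic intervals. One of them, $I$, has excess at least $G/(2h)\ge\lambda/\eta$. The excess of one round is at most $1$, so $1/\eta\le|I|\le n_\eta$. This proves the claim.

Let $m=\lceil2\lambda^{11}\eta^2DT\rceil$. If at least $m$ blocks satisfy (i), choose one good probe in each of the first $m$ of them. These probes are distinct and are chosen independently of the marks.

Since there is more than one rate, $\theta>\frac12\lambda^{-5}(DT)^{-1/2}$. The expected number of marked probes among the chosen ones is therefore
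$$m\theta/\eta\ge4\lambda^{11}\theta^2DT\ge\lambda.$$
By Chernoff's bound, at least $m\theta/(2\eta)$ are marked, except with probability $e^{-\lambda/8}\le T^{-10}$. Their successes would give credit at least $m\theta/(2\eta^2)\ge\lambda^{11}\theta DT$. By Lemma 4, the stage then ends no later than the $m$th such block, except with probability $T^{-10}$.

So, with probability at least $1-2T^{-10}$, the sum in the statement is at most
$$(G+1)\big(m+L+16\lambda^6\eta^2DT\big).$$
It is always at most $T$, and the lemma follows. ∎

### A.6 Summing over the stages

Fix a rate $\eta$. Let $p_\theta$ be the probability that the stage of rate $\theta$ starts, with $p_{2\bar\eta}=0$.

The intervals belonging to one lane are disjoint, and a probe of rate $\eta'$ is marked with probability $\theta/\eta'$. There are $\lambda^2$ lanes. By Lemma 3, the probes of stage $\theta$ contribute to the expected sum of (5) at most
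$$5\lambda^8\theta DT\,p_\theta-\lambda^{-2}\,\mathbb E[\text{credit of stage }\theta]\ \le\ 5\lambda^8\theta DT\,p_\theta-\lambda^9\theta DT\,p_{2\theta}.$$
For the main learners, use Lemma 2 when $\theta\ge\eta$ and Lemma 5 when $\theta<\eta$. There are at most $h+1$ stages, so
$$\operatorname{Regret}(u)\le O\big(\lambda^3L/\eta+\lambda^{14}\eta DT\big)+DT\sum_\theta\big(6\lambda^8\theta p_\theta-\lambda^9\theta p_{2\theta}\big).$$
Since $\lambda\ge12$, the negative term of each stage cancels the positive term of the next. Only the positive term of the first stage remains, and it contributes at most $6\lambda^8\eta DT$. Hence, for every rate $\eta$,
$$\operatorname{Regret}(u)=O\big(\lambda^3L/\eta+\lambda^{14}\eta DT\big).$$

Take the largest rate $\eta\le\lambda^{-5}\sqrt{L/(DT)}$, which exists because $L\ge1$. It satisfies $1/\eta\le2\lambda^5\sqrt{DT/L}+1/\bar\eta$. Substituting gives
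$$\operatorname{Regret}(u)=O\big(\lambda^9(\sqrt{DLT}+KL/\epsilon)\big).\qquad∎$$

## Appendix B: Proofs of Theorems 2 and 3

Both proofs concatenate hard instances. Once the environments of earlier blocks are fixed, the behavior on the next block is itself an algorithm with the same privacy guarantee, since it can simulate the earlier blocks internally. We may therefore choose a hard instance for each block in turn, and the regrets add.

### B.1 Proof of Theorem 2

We combine the window argument of Garivier and Moulines (2011) with group privacy over the observed entries only, as in Azize and Basu (2022).

Consider horizon $n$. In the base instance, arm $1$ has loss $1/2$ and every other arm has loss $1$. Suppose that the regret there is at most $R$, where $0<R\le n/16$. The other arms are then pulled at most $2R$ times in expectation. Let
$$m=\big\lfloor\min\{n,\ Kn/(16\kappa R)\}\big\rfloor\ge1,$$
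and take $\lfloor n/m\rfloor$ disjoint windows of length $m$. For some window $W$ and arm $a\ne1$, the number $N$ of pulls of $a$ in $W$ satisfies
$$\mathbb EN\le\frac{2R}{(K-1)\lfloor n/m\rfloor}\le\frac{8Rm}{Kn}\le\frac12\min\Big\{\frac1\kappa,\frac m2\Big\}.$$
So the event $E=\{N\le\min\{1/\kappa,m/2\}\}$ has probability at least $1/2$.

In the alternative instance, arm $a$ has loss $0$ from the start of $W$ onward. Fix an action sequence up to the end of $W$ that lies in $E$. Its probability depends only on the losses it observes. That probability is therefore the same under the alternative and under a loss sequence that differs from the base instance in just $N$ rounds. By central privacy, it is at least $e^{-\kappa N}\ge1/e$ times its base probability.

Thus $E$ has probability at least $1/(2e)$ under the alternative. On $E$, at least $m/2$ rounds each cost at least $1/2$. The regret is at least $m/(8e)$, which proves the second claim.

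It follows that the base instance or an alternative forces regret $\Omega(\min\{n,\sqrt{Kn/\kappa}\})$. Each has at most two pieces. Concatenating $\lfloor L/2\rfloor$ nearly equal blocks proves the first claim. ∎

### B.2 Proof of Theorem 3

Let $n\ge K$, and let $R$ be the worst-case regret over stationary stochastic instances of horizon $n$. The non-private lower bound gives $R=\Omega(\sqrt{Kn})$ (Auer et al. 2002). By concatenating $L$ blocks, it suffices to show that
$$R^3=\Omega\big(\min\{Kn^2,\ K^2n/\epsilon\}\big).\tag{8}$$
Increasing $R$ by a constant factor, we may assume $R\ge\sqrt n$.

*Case $K<12$.* Compare the instance in which only arm $1$ has loss $0$ with the one in which only arm $2$ does, all other losses being $1$. The action $A_t$ depends only on earlier users, so its two laws are within a factor $e^{\epsilon(t-1)}$. For $t\le1/\epsilon$, the two expected losses therefore sum to at least $1/e$. This gives $R=\Omega(\min\{n,1/\epsilon\})$. Together with $R^2\ge n$, it proves (8).

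*Case $K\ge12$.* Put $\alpha=1/100$ and $\delta=2R/(\alpha n)$. If $\delta>\alpha$, then $R=\Omega(n)$ and (8) holds. Otherwise set
$$m=\lfloor\alpha^2/\delta^2\rfloor\in[1,n/2],\qquad g=\frac{2R}{\alpha mK}=O\Big(\frac{R^3}{Kn^2}\Big).$$
If $g>\alpha$, then (8) again holds, so assume $g\le\alpha$.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For $v\in\{0,1\}^K$, define $\ell_t(a)=\mathbf 1\{U_t\le1/2+gv_a\}$. These loss sequences agree outside
$$\mathcal S=\{t:1/2<U_t\le1/2+g\}.$$
Set $\hat v_a=1$ if arm $a$ is pulled fewer than $m/2$ times outside $\mathcal S$, and $\hat v_a=0$ otherwise. We show that $\hat v$ is close to $v$ whenever $v$ is not all ones. Let $N_a$ count all pulls of $a$.

Suppose $v_a=0$. If the mean loss of $a$ were lowered by $\delta$, the regret bound would give $\mathbb P(N_a<m)\le2R/(\delta n)=\alpha$. Stop the history at the $m$th pull of $a$. Its laws before and after this modification have KL divergence at most $4m\delta^2$, and hence total variation distance at most $2\alpha$. So $\mathbb P(N_a<m)\le3\alpha$ under $v$.

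Each $A_t$ is independent of $U_t$. By Markov's inequality, more than $m/2$ of the first $m$ pulls of $a$ fall in $\mathcal S$ with probability at most $2g$. Therefore $\mathbb P(\hat v_a=1)\le5\alpha$.

An arm with $v_a=1$ costs $g$ per pull. The expected number of such arms with $N_a\ge m/2$ is at most $2R/(gm)=\alpha K$. Altogether, $\mathbb E\|\hat v-v\|_1\le6\alpha K$.

Now draw $v$ uniformly. By Markov's inequality, the event
$$\|\hat v-v\|_1\le K/4\quad\text{and}\quad|\mathcal S|\le4gn$$
has probability at least $1-0.24-0.25-2^{-K}\ge1/2$.

Given $(U_t)$, change the users in $\mathcal S$ one at a time. Joint privacy shows that the law of the actions outside $\mathcal S$ is within a factor $e^{\epsilon|\mathcal S|}$ of their law on the instance with parameter $0$. An estimate computed from that fixed instance is independent of $v$. By Hoeffding's inequality, it lies within distance $K/4$ of $v$ with probability at most $e^{-K/8}$. Hence
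$$\tfrac12\le e^{4\epsilon gn-K/8}.$$
For $K\ge12$ this gives $g\ge K/(64\epsilon n)$. So $R^3=\Omega(K^2n/\epsilon)$, which proves (8). ∎
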